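\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Marginal Likelihood Bounds\\ for Gaussian Process Classification\\
with Privileged Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The soft-label-transferred Gaussian process (SLT-GP) passes privileged information
to a classifier through soft labels. Kamesawa, Sato and Sugiyama stated that, for
small prior variance, its risk is at most the normalized negative log marginal
likelihood plus a constant and $\log(1/\delta)/n$. We show that this statement is
false and determine the correct remainder. Let $\kappa=O(1)$ bound the prior
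variance and let $\rho$ be the task similarity. For i.i.d.\ soft labels and large
$n$, the optimal remainder at confidence $1-\delta$ has order
$\kappa\log(1/\delta)+\rho^2\sqrt{\kappa\log(1/\delta)}$, with no factor depending
on the dimension or on $n$. We also prove a bound that holds simultaneously for all
$\rho$ and all soft labels of bounded mean square. It contains the term
$\rho^2\kappa\log n$, which we show to be unavoidable when a Gaussian process
classifier computes the soft labels from the training sample itself.
\end{abstract}

\section{Introduction}

In \textit{learning using privileged information}~\cite{vv}, some features are
available only during training. The SLT-GP of Kamesawa, Sato and
Sugiyama~\cite{kss} converts these features into soft labels and conditions a
Gaussian process on them before fitting the hard labels. Write $\Risk$ for the
posterior average of the expected log loss, and
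$\F=-\frac1n\log p(\mathbf y\mid\s,X)$. The main theorem of~\cite{kss} states that,
with probability $1-\delta$,
\begin{equation}\label{eq:kss}
\Risk\le\F+b_{\sigma_0^2}+\frac{\log(1/\delta)}{n}
\end{equation}
whenever the margin is sub-Gaussian under the prior with variance factor
$\sigma_0^2<1/2$. The constant $b_{\sigma_0^2}$ depends only on $\sigma_0^2$.

There are three difficulties with~\eqref{eq:kss}. The constant is never below
$\frac12\log8\pi\approx1.61$, whereas a fair coin has loss $\log2$. The prior in
its PAC-Bayes argument depends on the sample. Finally, the proof assumes,
following~\cite{germain}, that one draw from the prior can be replaced by $n$
independent draws. That the proofs in~\cite{germain} are affected was noted by
Morningstar, Alemi and Dillon~\cite{mad}.

The other results we know of do not supply a remainder that stays bounded in $n$.
The bounds for unbounded losses of Casado et al.~\cite{casado} need a
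data-independent prior and involve unknown cumulant generating functions. The
analysis of privileged information by Bokov et al.~\cite{bokov} needs a bounded
loss. The logarithm-free stability bounds of~\cite{nn} need uniform stability, but
here one example can change the loss at a test point by order $n$. Classical
leave-one-out bounds for kernel methods~\cite{zhang} hold in expectation. The
closest applicable result is the optimistic rate of Srebro, Sridharan and
Tewari~\cite[Theorem~1]{sst}. Applied to the posterior mean, it gives a remainder
containing $\kappa\log^3n$, where $\kappa$ bounds the prior variance.

\begin{table}[t]
\centering
\caption{Bounds on $\Risk-\F$ as $n\to\infty$, where $L=\log(e/\delta)$.}
\label{tab:comparison}
\makebox[\linewidth]{
\begin{tabular}{llll}
\toprule
& Soft labels & Leading order & Lower bound (Theorem~\ref{thm:lower})\\
\midrule
Stated in \cite{kss} & treated as fixed & $b_{\sigma_0^2}\ge1.61$ & refutes it\\
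Derived from \cite{sst} & arbitrary & $\kappa\log^3n$ & \\
Theorem~\ref{thm:iid} & i.i.d. & $\kappa L+\rho^2\sqrt{\kappa L}$ & matches\\
Theorem~\ref{thm:any} & arbitrary & $\min\{1,\rho^2+\kappa L\}\,\kappa\log n$
& matches if $\rho^2\ge\kappa L$\\
\bottomrule
\end{tabular}}
\end{table}

In this paper we find the optimal order of the remainder
(Table~\ref{tab:comparison}). Our bounds keep the coefficient one in front of $\F$,
concern the same untempered posterior as~\eqref{eq:kss}, and do not require
$\kappa<1/2$. For i.i.d.\ soft labels we remove every factor of $\log n$, at every
confidence level with $L\le n$. This includes the range $\kappa L>1$, in which
deleting $L$ examples can change the posterior completely. The main tool is a new
leave-$p$-out inequality, Lemma~\ref{lem:lpo}. We then show that a teacher fitted
to the training sample can force the remainder to grow like $\log n$.

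\section{Formulation}

This section fixes the notation and recalls the model of~\cite{kss}.

\subsection{Preliminary}

The examples $(x_i,y_i,x_i^*)$, $i\le n$, are i.i.d., with inputs
$X=(x_1,\dots,x_n)$, labels $y_i\in\{\pm1\}$ and privileged information $x_i^*$.
The kernel is $k(x,x')=\ip{\phi(x)}{\phi(x')}$, where $\phi$ is a measurable map
into a separable Hilbert space, and $k(x,x)\le\kappa$. The probit loss is
$\ell(t)=-\log\Phi(t)$. We write $P$ and $P_n$ for population and sample averages,
and for $\delta\in(0,1)$ we put
\[
L=\log(e/\delta),\qquad \Lambda=\log(en/\delta),\qquad u=\kappa L .
\]
Fix any number $H\ge\max\{1,\kappa\}$. It will also bound the mean square of the
soft labels. Constants $C$, and those hidden by $\lesssim$, depend only on $H$.

\subsection{Soft labels}

The soft labels form a vector $\s\in\mathbb R^n$. We call them \textit{i.i.d.} if
the triples $z_i=(x_i,y_i,s_i)$ are i.i.d. This holds when $s_i$ is a fixed function
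of $x_i^*$, such as the output of a teacher trained on other data. In~\cite{kss},
$s_i$ is instead the posterior mean at $x_i^*$ of a probit Gaussian process
classifier (GPC) fitted to $(x_j^*,y_j)_{j\le n}$. We call this the
\textit{in-sample GPC teacher}. All posteriors in this paper are exact.

\subsection{Soft-to-hard labeling transfer}

Let $v=(w,w')$ be standard Gaussian and $\rho\in[0,1]$. The target and source
functions are
\[
f_T(x)=\ip{w}{\phi(x)},\qquad f_S(x)=\ip{\rho w+\sqrt{1-\rho^2}\,w'}{\phi(x)} .
\]
For $z=(x,y,s)$ define
\[
\ell_z=\ell(yf_T(x)),\qquad q_z=\tfrac12(s-f_S(x))^2,\qquad h_z=\ell_z+q_z .
\]
We regard $\ell_z$ as a function of either $w$ or $v$. For a finite sample $T$, the
posterior $Q_T$ has density proportional to $\exp(-\sum_{z\in T}h_z)$ with respect
to the prior. Its mean is $\bar v(T)$. For the training sample $S$, write
$\bar v=(\bar w,\bar w')=\bar v(S)$. The two quantities in~\eqref{eq:kss} are
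\[
\Risk=\E_{v\sim Q_S}P\ell_z(v),\qquad \F=-\tfrac1n\log p(\mathbf y\mid\s,X)\ge0 .
\]

We may assume that the feature space has finite dimension. Indeed, truncate $\phi$
to $d$ coordinates. The values of $f_T$ and $f_S$ converge in $L_2$ as
$d\to\infty$, the likelihood is bounded and continuous, and $\ell$ has quadratic
growth. Hence $\Risk$ and $\F$ converge for every sample, $\s$ and $\rho$. Our bounds
do not involve $d$, so they pass to the limit by Fatou's lemma.

Let $\X$ have rows $\phi(x_i)^\top$ and let $G=\X^\top\X$. Given the soft labels
alone, $w\sim\mathcal N(w_0,\Sigma)$, where
\begin{equation}\label{eq:cond}
w_0=\rho(I+G)^{-1}\X^\top\s,\qquad \Sigma=I-\rho^2G(I+G)^{-1}.
\end{equation}
In particular, $\|w_0\|\le\rho\|\s\|$, $\|\X w_0\|\le\|\s\|$ and
$(1-\rho^2)I\preceq\Sigma\preceq I$.

\section{Properties of the posterior}

We collect the deterministic facts that reduce the problem to the posterior mean.

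\subsection{Loss functions}

Put $\lambda=-\ell'=\Phi'/\Phi$. We use the standard facts $0<\ell''<1$,
$\ell(t)\ge t_-^2/2$ and $t\lambda(t)\le1$. For $g\in\{\ell,q,h\}$ and a center
$v^\circ$, let
\[
D^g_z(v)=g_z(v)-g_z(v^\circ)-\ip{\nabla g_z(v^\circ)}{v-v^\circ}.
\]
Each $g_z$ and each $D^g_z$ is a nonnegative convex function $F$ of
$(f_T(x),f_S(x))$ with Hessian at most $I$. Its gradient in these two coordinates
therefore has squared norm at most $2F$. Consequently, for every $c\ge0$,
\begin{equation}\label{eq:lip}
\|\nabla_vF\|^2\le4\kappa F,\qquad
|\Delta\sqrt{c+F}|\le\max\{|\Delta f_T(x)|,|\Delta f_S(x)|\},
\end{equation}
where $\Delta$ denotes the change between two parameter values. We also have
\begin{equation}\label{eq:tangent}
\ip{\nabla h_z(v')}{v-v'}\le\min\bigl\{h_z(v),\,1+2\sqrt{h_z(v)h_z(v')}\bigr\}.
\end{equation}
The first bound is convexity. For the second, note that
$\lambda(t')(t'-t)\le1+\lambda(t')t_-\le1+2\sqrt{\ell(t')\ell(t)}$. The quadratic
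loss satisfies the same inequality without the $1$, and Cauchy--Schwarz combines
the two.

\subsection{Marginal likelihood}

Let $\pi=\mathcal N(v_0,\Sigma_0)$ with $0\prec\Sigma_0\preceq I$. Let
$Q=Z^{-1}\exp(-\sum_Tg_z)\,\pi$ have mean $m$, and put
\[
\Psi(v)=\sum_Tg_z(v)+\tfrac12(v-v_0)^\top\Sigma_0^{-1}(v-v_0).
\]
The Brascamp--Lieb inequality~\cite{bl} gives $\operatorname{Cov}Q\preceq I$, so
every one of our losses satisfies
\begin{equation}\label{eq:bl}
\E_Qg_z\le g_z(m)+\kappa .
\end{equation}
By the Gibbs variational principle, $-\log Z$ is the minimum of
$\sum_T\E_{Q'}g_z+\mathrm{KL}[Q'\|\pi]$ over $Q'$, attained at $Q$. Among laws with
mean $m$, the divergence is smallest for $\mathcal N(m,\Sigma_0)$. Jensen's
inequality and the choice $Q'=\mathcal N(v,\Sigma_0)$ thus give
\begin{equation}\label{eq:sandwich}
\Psi(m)\le-\log Z\le\Psi(v)+\sum_Tk(x,x)\qquad\text{for all }v .
\end{equation}
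Taking $v=v^\circ$ and expanding $\Psi(m)$ around $v^\circ$, we get
\begin{equation}\label{eq:local}
\sum_TD^g_z(m)+\tfrac14\|m-v^\circ\|^2\le\kappa|T|+\|\nabla\Psi(v^\circ)\|^2 .
\end{equation}
With $g=\ell$ and the prior~\eqref{eq:cond}, inequalities \eqref{eq:bl}
and~\eqref{eq:sandwich} yield
\begin{equation}\label{eq:gap}
\Risk-\F\le(P-P_n)\ell_z(\bar w)-\frac{\|\bar w-w_0\|^2}{2n}+\kappa .
\end{equation}

\subsection{Adding examples}

Put $\chi_z=(1+\kappa+h_z)^{1/2}$. For any samples $S$ and $U$, the means
$v=\bar v(S)$ and $v'=\bar v(S\cup U)$ satisfy
\begin{equation}\label{eq:stab}
\|v-v'\|^2\le2\sum_{z\in U}\min\{\chi_z(v),\chi_z(v')\}\,\chi_z(v).
\end{equation}
To see this, use the usual synchronous coupling. Let $V_t$ and $V_t'$ be stationary
Langevin diffusions for $Q_S$ and $Q_{S\cup U}$, driven by the same Brownian motion.
Their drifts are Lipschitz and the potential of $Q_S$ is $1$-strongly convex, so
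\[
\tfrac12\tfrac{d}{dt}\|V_t-V_t'\|^2\le-\|V_t-V_t'\|^2
+\sum_{z\in U}\ip{\nabla h_z(V_t')}{V_t-V_t'} .
\]
By \eqref{eq:tangent}, \eqref{eq:bl} and Cauchy--Schwarz, the term of index $z$ has
expectation at most $\min\{\chi_z(v)^2,2\chi_z(v)\chi_z(v')\}$. Now apply Gr\"onwall's
inequality, let $t\to\infty$, and use $\|v-v'\|^2\le\E\|V_t-V_t'\|^2$.

\section{Risk bounds}

In this section we bound $\Risk-\F$, first for i.i.d.\ soft labels and then for
arbitrary ones. No assumption is made on the law of $(x,y)$.

\subsection{Independent soft labels}

\begin{theorem}\label{thm:iid}
Let $\rho\in[0,1]$ and $L\le n$. Suppose that the soft labels are i.i.d., with
$\E s^2\le H$ and $s^2\le Hn/L$ almost surely. Then, with probability at least
$1-\delta$,
\[
\Risk\le\F+C\Bigl(\kappa L+\rho^2\sqrt{\kappa L}+\sqrt{L/n}\Bigr).
\]
\end{theorem}

Both conditions hold if $s^2\le H$. At $\rho=0$ the model is ordinary GPC, and the
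sub-Gaussian hypothesis of~\eqref{eq:kss} is equivalent to $k(x,x)\le\sigma_0^2$
almost surely. Thus $\kappa$ plays the role of $\sigma_0^2$. For $\rho>0$ that
hypothesis also forces $P[y\ip{w_0}{\phi(x)}]=0$, which says that the transferred
mean is uncorrelated with the label. We need no such condition. Unlike
$b_{\sigma_0^2}$, our remainder tends to zero as $\kappa\to0$ and $n\to\infty$.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:iid}.}
We begin with two known inequalities, each valid with probability $1-\delta/10$.
Bernstein's inequality in Hilbert space~\cite{pinelis} states that i.i.d.\ vectors
with $\E\|\xi\|^2\le V$ and $\|\xi\|\le B$ satisfy
$\|\sum_{i\le n}(\xi_i-\E\xi)\|\lesssim\sqrt{nVL}+BL$. For a fixed function $g\ge0$,
the lower tail bound of~\cite{maurer} states that
\begin{equation}\label{eq:lowtail}
(P-P_n)g\le\sqrt{2Pg^2\log(10/\delta)/n}.
\end{equation}
Suppose that a deterministic $v^\circ$ has $Pg_z(v^\circ)\lesssim1$ and
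$g_z(v^\circ)\lesssim n/L$. Bernstein's inequality and~\eqref{eq:lip} then give,
with probability $1-\delta/5$,
\begin{equation}\label{eq:bern}
P_ng_z(v^\circ)\lesssim1,\qquad \|(P-P_n)\nabla g_z(v^\circ)\|\lesssim\sqrt{u/n}.
\end{equation}

The next lemma is the central step. Its proof is in Appendix~\ref{app:lpo}.

\begin{lemma}\label{lem:lpo}
Let $\bar v(\cdot)$ be a symmetric function of finite samples. Suppose that each $z$
has a positive function $\chi_z$ and vectors $e_z,e_z'$ of squared norm at most
$\kappa$ such that
\[
|\chi_z(v)-\chi_z(v')|\le\max\{|\ip{e_z}{v-v'}|,|\ip{e_z'}{v-v'}|\}
\quad\text{for all }v,v'.
\]
Let $p\ge1$ be an integer and $\beta\ge1/p$. Let $\mathcal E$ be a symmetric set of
samples of size $n$. Suppose that for all $S\in\mathcal E$ and all $U$ with
$0\le|U|\le p$, the points $v=\bar v(S)$ and $v'=\bar v(S\cup U)$ satisfy
\begin{gather}
\sum_{z\in S\cup U}\chi_z(v')^2\le A,\qquad \sup_z\chi_z(v)^2\le M,\label{eq:AM}\\
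\kappa\|v-v'\|^2\le\beta\sum_{z\in U}\min\{\chi_z(v),\chi_z(v')\}\,\chi_z(v).
\label{eq:beta}
\end{gather}
Then, for an i.i.d.\ sample $S$ and an absolute constant $C_0$,
\[
\Bigl(\E\bigl[\mathbf 1_{\mathcal E}(S)\,(P\chi_z(\bar v(S))^2)^p\bigr]\Bigr)^{1/p}
\le e^{C_0(1+\beta)}\,\frac{p\,(M+\beta A)}{n}.
\]
\end{lemma}

We take $p=\lceil L\rceil$ and let $z$ range over triples with $s^2\le Hn/L$. If
$\beta\lesssim1$, Markov's inequality shows that, outside an event of probability
$\delta/10$, $S\in\mathcal E$ implies
\begin{equation}\label{eq:markov}
P\chi_z(\bar v)^2\lesssim L(M+\beta A)/n .
\end{equation}

\smallskip\noindent\textit{Case $u>1$.}
Use $\chi_z=(1+\kappa+h_z)^{1/2}$. By \eqref{eq:lip} and~\eqref{eq:stab}, the lemma
applies with $\beta=2\kappa\ge1/p$. Let $\mathcal E=\{\sum_Ss^2\le Cn\}$, which has
probability at least $1-\delta/10$ by Bernstein's inequality. For $S\in\mathcal E$
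and $T=S\cup U$ we still have $\sum_Ts^2\lesssim n$. Inequality~\eqref{eq:sandwich}
with $g=h$, the standard prior and $v=0$ gives
\[
\sum_Th_z(\bar v(T))+\tfrac12\|\bar v(T)\|^2\lesssim n .
\]
So we can take $A\lesssim n$ and, by~\eqref{eq:lip},
$M\lesssim n/L+\kappa n\lesssim\kappa n$. Now \eqref{eq:bl} and~\eqref{eq:markov}
give $\Risk\lesssim u$, which suffices because $\F\ge0$.

\smallskip\noindent\textit{Case $u\le1$.}
Let $v^\circ=(w^\circ,w'^\circ)$ minimize $nPh_z(v)+\|v\|^2/2$. Comparison with
$v=0$ gives $Ph_z(v^\circ)\lesssim1$ and $\|v^\circ\|^2\lesssim n$. Hence
$h_z(v^\circ)\lesssim1+s^2+\kappa n\lesssim n/L$. We bound the three terms of
\begin{multline}\label{eq:three}
(P-P_n)\ell_z(\bar w)=(P-P_n)\ell_z(w^\circ)\\
+\ip{(P-P_n)\nabla\ell_z(w^\circ)}{\bar w-w^\circ}+(P-P_n)D^\ell_z(\bar w).
\end{multline}

Let $\mathcal E$ be the event~\eqref{eq:bern} for $g=h$. We have
$v^\circ=-nP\nabla h_z(v^\circ)$, and each added example has gradient of norm
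$\lesssim\sqrt{\kappa n/L}$ at $v^\circ$. Thus
$\|v^\circ+\sum_T\nabla h_z(v^\circ)\|\lesssim\sqrt{un}$ for $S\in\mathcal E$ and
$T=S\cup U$. By~\eqref{eq:local},
\begin{equation}\label{eq:near}
\sum_TD^h_z(\bar v(T))+\|\bar v(T)-v^\circ\|^2\lesssim un .
\end{equation}
With \eqref{eq:bern} for $g=\ell$, this shows that the second term
of~\eqref{eq:three} is $\lesssim u$.

For the third term, apply Lemma~\ref{lem:lpo} to
\[
\tilde\chi_z(v)^2=D^h_z(v)+u\,(1+\kappa+h_z(v^\circ)).
\]
Inequality~\eqref{eq:tangent} with $v'=v^\circ$ implies
$h_z\le2+6h_z(v^\circ)+2D^h_z$, so $\chi_z^2\le6\tilde\chi_z^2/u$. Hence
\eqref{eq:stab} gives~\eqref{eq:beta} for $\tilde\chi$ with $\beta=12\kappa/u=12/L$.
By \eqref{eq:near} and $\sum_Th_z(v^\circ)\lesssim n$, we can take $A\lesssim un$.
Since $D^h_z(v)\le\kappa\|v-v^\circ\|^2$ and $\kappa\le1/L$, we can take
$M\lesssim un/L$. As $0\le D^\ell_z\le D^h_z\le\tilde\chi_z^2$,
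inequality~\eqref{eq:markov} shows that the third term is $\lesssim u$.

For the first term, let $\omega$ minimize
$nP(s-\ip{\omega}{\phi})^2+\|\omega\|^2$. Then $\|\omega\|^2\lesssim n$ and
$P\ip{\omega}{\phi}^2\lesssim1$, so $P\ip{\omega}{\phi}^4\lesssim\kappa n$. The
empirical minimizer $\hat\omega$ satisfies $w_0=\rho\hat\omega$. Strong convexity
and~\eqref{eq:bern} for the quadratic loss give
$\|\hat\omega-\omega\|\lesssim\sqrt{un}$. Put $w_1=w^\circ-\rho\omega$.
By~\eqref{eq:lip},
\[
|\ell_z(w^\circ)^{1/2}-\ell_z(w_1)^{1/2}|\le\rho|\ip{\omega}{\phi}|,\qquad
\ell_z(w_1)\lesssim1+\kappa\|w_1\|^2 .
\]
It follows that $P\ell_z(w_1)\lesssim1$ and
$P\ell_z(w^\circ)^2\lesssim1+\kappa\|w_1\|^2+\rho^4\kappa n$. Moreover,
$\|w_1\|\le\|\bar w-w_0\|+C\sqrt{un}$. So \eqref{eq:lowtail} gives
\begin{align*}
(P-P_n)\ell_z(w^\circ)&\le C\bigl(\sqrt{L/n}+\sqrt{u/n}\,\|w_1\|+\rho^2\sqrt u\bigr)\\
&\le\frac{\|\bar w-w_0\|^2}{2n}+C\bigl(u+\rho^2\sqrt u+\sqrt{L/n}\bigr).
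\end{align*}
The squared norm cancels in~\eqref{eq:gap}. The failure probabilities sum to at most
$8\delta/10$. \qed

\subsection{Arbitrary soft labels}

\begin{theorem}\label{thm:any}
Let $\Lambda\le n$. With probability at least $1-\delta$, simultaneously for all
$\rho\in[0,1]$ and all $\s$ with $\|\s\|^2\le Hn$,
\[
\Risk\le\F+C\Bigl(\kappa L+\rho\sqrt{\kappa L}
+\eta\bigl(\sqrt{\kappa\Lambda}+\kappa\Lambda\bigr)+\sqrt{\Lambda/n}\Bigr),
\]
where $\eta=\min\{1,\rho^2+\kappa L\}$.
\end{theorem}

The condition on $\s$ can be checked from the data. The theorem therefore covers
the in-sample GPC teacher, together with a task similarity chosen by empirical Bayes.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:any}.}
Stability is no longer available, so we replace Lemma~\ref{lem:lpo} by a uniform
bound. It is the bound of~\cite{sst} for Hilbert balls with one logarithm in place
of three. For squares of norms, the underlying Rademacher estimate is due to
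Rudelson~\cite{rudelson} and Lee~\cite{lee}. The probit loss is not of that form, so
Appendix~\ref{app:uniform} gives a proof.

\begin{lemma}\label{lem:uniform}
Let $\psi_z:\mathbb R\to[0,\infty)$ be $1$-Lipschitz with $\psi_z(0)\le1$, and put
$g_z(w)=\psi_z(\ip{w}{\phi(x)})^2$. For each $B>0$, with probability at least
$1-\delta$, every $w$ with $\|w\|\le B$ satisfies
\[
\sqrt{Pg_z(w)}\le\sqrt{P_ng_z(w)}+C\sqrt{(1+\kappa B^2)\Lambda/n}.
\]
\end{lemma}

We use it with $z=(x,y)$. By a union bound over dyadic values of $1+\kappa B^2$, it
holds with probability $1-\delta/10$ with $B=\|w\|$, for all $\|w\|^2\le Cn$ at once.

Suppose first that $\rho^2+u>1/2$. Inequality~\eqref{eq:sandwich} at $w_0$ gives
$\F\lesssim1$. Hence $P_n\ell_z(\bar w)\lesssim1$ and $\|\bar w\|^2\lesssim n$.
Lemma~\ref{lem:uniform} with $g=\ell$ gives
$(P-P_n)\ell_z(\bar w)\lesssim\sqrt{\kappa\Lambda}+\kappa\Lambda+\sqrt{\Lambda/n}$,
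and \eqref{eq:gap} finishes this case.

Now suppose that $\eta=\rho^2+u\le1/2$. Let $w^\circ$ minimize
$nP\ell_z(w)+\|w\|^2/2$. This center depends on neither $\rho$ nor $\s$. As before,
$\|w^\circ\|^2\lesssim n$ and \eqref{eq:bern} applies. For the
prior~\eqref{eq:cond},
\[
\nabla\Psi(w^\circ)=n(P_n-P)\nabla\ell_z(w^\circ)+(\Sigma^{-1}-I)w^\circ-\Sigma^{-1}w_0 .
\]
This has norm $\lesssim\sqrt{\eta n}$, because $\|\Sigma^{-1}-I\|\le2\rho^2$.
By~\eqref{eq:local}, $P_nD^\ell_z(\bar w)\lesssim\eta$ and
$\|\bar w-w^\circ\|^2\lesssim\eta n$.

The second term of~\eqref{eq:three} is therefore $\lesssim\sqrt{u\eta}$.
Lemma~\ref{lem:uniform}, applied to $D^\ell_z$ as a function of $w-w^\circ$, bounds
the third by $C\eta(\sqrt{\kappa\Lambda}+\kappa\Lambda)+C\sqrt{\Lambda/n}$. For the
first, use $P\ell_z(w^\circ)^2\lesssim1+\kappa\|w^\circ\|^2$ and
$\|w^\circ\|\le\|\bar w-w_0\|+C\sqrt{\eta n}$ in~\eqref{eq:lowtail}. This bounds it by
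\[
\frac{\|\bar w-w_0\|^2}{2n}+C\bigl(u+\sqrt{u\eta}+\sqrt{L/n}\bigr).
\]
Since $\sqrt{u\eta}\le u+\rho\sqrt u$, the claim follows from~\eqref{eq:gap}. None of
the events used depends on $\rho$ or $\s$. \qed

\section{Lower bounds}

In this section we construct synthetic distributions on which the remainders are
attained. They depend on $n$, and all kernels are linear.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\delta_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] Fix $\kappa>0$, $\rho\in[0,1]$ and $\delta\le\delta_0$. For all large $n$
there is a one-dimensional problem with $k(x,x)\le\kappa$ and i.i.d.\ soft labels in
$\{0,1\}$ on which, with probability greater than $\delta$,
\[
\Risk-\F\ge c\bigl(\kappa L+\rho^2\sqrt{\kappa L}\bigr).
\]
\item[(b)] Fix $\rho,u_0\in(0,1]$ and let $\kappa=\kappa_n\in[u_0/\log n,1]$. For all
large $n$ there is a problem with $k(x,x)\le\kappa$ on which, with probability at
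least $1/3$, the in-sample GPC teacher gives $\|\s\|^2\le n$ and
\[
\Risk-\F\ge c\,u_0\,\rho^2\kappa\log n .
\]
\end{enumerate}
\end{theorem}

Part (a) matches Theorem~\ref{thm:iid} as $n\to\infty$. It also
refutes~\eqref{eq:kss}. Take $\rho=0$, so that the teacher is irrelevant, and
$\kappa=\sigma_0^2=1/4$. Then choose $\delta\le\delta_0$ with $cL/4>b_{1/4}$ and let
$n$ be large.

Part (b) with $u_0=1$ matches Theorem~\ref{thm:any} as $n\to\infty$ when
$\rho^2\ge\kappa L$ and $\delta<1/3$. The two results also give a sharp condition for
the in-sample teacher with $\|\s\|^2\le n$. For fixed $\rho>0$ and $\delta<1/3$, its
worst-case remainder tends to zero if and only if $\kappa_n\log n\to0$. For i.i.d.\
soft labels, $\kappa_n\to0$ is enough.

\subsection{One rare input: proof of part (a)}

With probability $\mu/n$, an example is the rare point $(x,y,s)=(\sqrt\kappa,-1,0)$.
Otherwise $x=\gamma/\sqrt n$, $s=s_0$, and $y=1$ with probability $\pi_0$. The
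parameters $\mu,\gamma,s_0,\pi_0$ do not depend on $n$. We use the coordinate
$a=\gamma w/\sqrt n$.

The number $N$ of rare examples converges in law to a Poisson variable of mean
$\mu$. For that variable and $0<\epsilon\le1$,
\begin{equation}\label{eq:poisson}
\Pr(N\le(1-\epsilon)\mu)\ge c_0^{1+\epsilon^2\mu}
\end{equation}
with an absolute $c_0\in(0,1)$. To see this, split it into
$\lceil\epsilon^2\mu\rceil$ independent Poisson variables of equal mean
$\mu'\le\epsilon^{-2}$. Each is at most
$(\mu'-\sqrt{\mu'})_+\le(1-\epsilon)\mu'$ with probability at least $c_0$. This
follows from the central limit theorem for large $\mu'$, and from the atom at zero
otherwise. Hence there are absolute $c_1\in(0,1]$ and $\delta_0$ such that
\eqref{eq:poisson} exceeds $2\delta$ whenever $\epsilon^2\mu\le c_1L$ and
$\delta\le\delta_0$.

\smallskip\noindent\textit{Case $u\le1$.}
Put $\mu=\gamma^2/\kappa$. The population loss converges pointwise to the strictly
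convex function
\[
\pi_0\ell(a)+(1-\pi_0)\ell(-a)+a_+^2/2 .
\]
Since $\lambda(1/3)>1/3$, we can choose $\pi_0$ to make any given
$a^\circ\in[0,1/3]$ its minimizer. By convexity the minimum values converge too, and
$\Risk$ is at least the minimum.

Condition on a value $N\le(1-\epsilon)\mu$ and put $\nu=N/\mu$. The empirical loss
at $a^\circ$ converges in probability to the same expression with $\nu a_+^2/2$ as
its last term. Also $G\to G_\infty=\gamma^2(1+\nu)$. Applying \eqref{eq:sandwich} at
$a^\circ$ with the prior~\eqref{eq:cond}, we get
\[
\Risk-\F\ge\frac{(1-\nu)(a^\circ)^2}{2}-\frac{(a^\circ-a_0)^2}{2\gamma^2\Sigma_\infty}-o_P(1),
\]
where $a_0=\rho\gamma^2s_0/(1+G_\infty)$ and
$\Sigma_\infty=1-\rho^2G_\infty/(1+G_\infty)$. We make two choices, both with
$\epsilon^2\mu=c_1L$.
\begin{itemize}
\item Take $\gamma=s_0=1$, $a^\circ=\rho/3$ and $\epsilon=\sqrt{c_1u}$. Then
$a_0=\rho/(2+\nu)$ and $\Sigma_\infty\ge1/(2+\nu)$. The limiting lower bound is at
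least $\rho^2(1-\nu)/36\ge\rho^2\epsilon/36$.
\item If $\rho\le1/2$, take $s_0=0$, $a^\circ=1/3$, $\epsilon=c_1u/2$ and
$\gamma^2=2/\epsilon$. Then $\Sigma_\infty\ge3/4$, and the limiting lower bound is at
least $\epsilon/54$.
\end{itemize}
If $\rho>1/2$, then $\rho^2\sqrt u\ge u/4$. So one of the two choices always gives
$c(u+\rho^2\sqrt u)$.

\smallskip\noindent\textit{Case $u>1$.}
The previous case, with $1/L$ in place of $\kappa$, gives a gap of constant size. It
remains to obtain linear growth. Take $\gamma=\pi_0=1$, $s_0=0$ and $\mu=L/2$. The
event $N=0$ has limiting probability $e^{-L/2}>2\delta$. On it, the posterior density
of $a$ is proportional to $\exp(-n[\ell(a)+a^2/(2\Sigma)])$, with
$\Sigma=1-\rho^2/2\ge1/2$. It concentrates at the root of $a=\Sigma\lambda(a)$, which
exceeds $1/4$ because $\lambda(1/4)>1/2$. The rare point alone then gives
$\Risk\ge\kappa\mu/32-o(1)$, while \eqref{eq:sandwich} at zero gives
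$\F\le\log2+o(1)$. Thus $\Risk-\F\ge u/64-1$ for large $n$. \qed

\subsection{A teacher that finds a missing input: proof of part (b)}

Let $m=\lceil n^{1/8}\rceil$, $\epsilon^2=u_0/64$ and $y\equiv1$. Let
$e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. For each $l\le m$, with
probability $(\log m)/n$, an example is rare of type $l$:
\[
x=-\sqrt\kappa\,e_l,\qquad x^*=-\sqrt n\,e_l .
\]
Otherwise it is common: for $\zeta$ uniform on $\{\pm1\}^m$,
\[
x=\epsilon\zeta/\sqrt n,\qquad x^*=(\mathbf 1+\zeta)/(2\sqrt n).
\]
Every factorial moment of the number of absent types tends to one. So, with
probability tending to $1/e>1/3$, exactly one type $j$ is absent and there are at
most $2m\log m$ rare examples. We work on this event. The estimates below hold with
conditional probability tending to one.

\smallskip\noindent\textit{The teacher.}
Let $N_l$ count the examples of type $l$. The teacher's posterior is proportional to
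$e^{-V}$, where
\[
V(\theta)=V_0(\theta)+\sum_{l\ne j}N_l\,\ell(-\sqrt n\,\theta_l),\qquad
V_0(\theta)=\tfrac12\|\theta\|^2+\sum_{i\text{ common}}\ell(\ip{\theta}{x_i^*}).
\]
The minimizer of $V_0$ on the line $\mathbb Re_j$ is $\theta^\circ=a_n\sqrt n\,e_j$.
Here $a_n$ tends to the root $a\in(1/4,1/2)$ of $a=\lambda(a)/2$. For all $l\ne j$,
Hoeffding's inequality gives $\partial_lV_0(\theta^\circ)=-\gamma_l\sqrt n$ with
$\gamma_l\in[1/8,1]$. Since $N_l\ge1$ and $t_+^2/2-\gamma_lt\ge|t|/8-1$, strong
convexity of $V_0$ yields
\[
V(\theta)\ge V_0(\theta^\circ)+\tfrac12\|\theta-\theta^\circ\|^2
+\tfrac18\sum_{l\ne j}\sqrt n\,|\theta_l|-m .
\]
The mean $\bar\theta$ of a log-concave density proportional to $e^{-V}$ on
$\mathbb R^m$ satisfies $V(\bar\theta)\le\min V+m$~\cite{fradelizi}. Also
$V(\theta^\circ)=V_0(\theta^\circ)+O(m\log m)$. Therefore
\[
\|\bar\theta-\theta^\circ\|^2+\sum_{l\ne j}\sqrt n\,|\bar\theta_l|=O(m\log m).
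\]
The common soft labels are thus $a(1+\zeta_{ij})/2+o(1)$, uniformly in $i$, and the
rare ones are $O(m\log m)$. In particular $\|\s\|^2\le n$ and, in Euclidean norm,
\[
\s=\frac a2\mathbf 1+\frac{a\sqrt n}{2\epsilon}\X e_j+o(\sqrt n).
\]

\smallskip\noindent\textit{The student.}
Second moment estimates give $\|\X^\top\mathbf 1\|=o(\sqrt n)$ and
$Ge_j=\epsilon^2e_j+o(1)$. The matrices $(I+G)^{-1}$, $\X(I+G)^{-1}$ and
$\X(I+G)^{-1}\X^\top$ have norm at most one. With
$\alpha=\rho a\epsilon/(2+2\epsilon^2)$, equation~\eqref{eq:cond} gives
\[
w_0=\alpha\sqrt n\,e_j+o(\sqrt n),\qquad \|\X w_0\|=\epsilon\alpha\sqrt n+o(\sqrt n).
\]
We have $0\le\ell(t)-\log2+\lambda(0)t\le t^2/2$ and $\sum_ik(x_i,x_i)=o(n)$.
Inequality~\eqref{eq:sandwich} at $w_0$ first gives $\|\bar w\|=O(\sqrt n)$, and then
\[
\log2+\frac{\|\bar w-w_0\|^2}{2n}-o(1)\le\F\le\log2+\frac{\epsilon^2\alpha^2}{2}+o(1).
\]
As $\epsilon\le1/8$, it follows that $\bar w_j\ge\alpha\sqrt n/2$.

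A common test input has mean zero, so its expected loss is at least $\log2$. The
absent type adds at least
$\frac{\log m}{n}\cdot\frac{\kappa\bar w_j^2}{2}\ge\alpha^2\kappa\log n/64$ to the
risk. Since $\epsilon^2\le\kappa\log n/64$, we conclude that
\[
\Risk-\F\ge\alpha^2\kappa\log n/128-o(1).
\]
Finally, $\alpha^2$ is at least an absolute constant times $u_0\rho^2$. \qed

\section{Conclusion}

We have shown three things. (A) The remainder in~\eqref{eq:kss} is invalid, even for
ordinary GPC. (B) For i.i.d.\ soft labels and large $n$, the optimal remainder has
order $\kappa L+\rho^2\sqrt{\kappa L}$. (C) A bound holds uniformly over soft labels
and task similarities, and its term $\rho^2\kappa\log n$ is forced by the teacher
that SLT-GP uses.

Some questions remain. Our constants are not optimized and depend on $H$, so the
results give rates rather than numerical certificates. We have not shown that
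Theorem~\ref{thm:any} is sharp when $\rho^2\ll\kappa L$, or that its lower-order
terms are. A choice among finitely many kernels is covered by a union bound, but
continuous kernel hyperparameters and expectation propagation are not treated.

\appendix

\section{Proof of Lemma~\ref{lem:lpo}}\label{app:lpo}

The reduction of moments to held-out subsets is standard, and the corrections below
are counted by the perceptron argument~\cite{novikoff}. Stability has been used to
remove a logarithm for exact compression schemes in~\cite{bhmz}. Here every example
influences the output, and we use a randomized decoding of the held-out set instead.
All constants in this appendix are absolute.

After rescaling $\chi$, $v$ and the vectors $e_z,e_z'$, we may assume that $\kappa=1$
and $M+\beta A=1$. Then $M\le1$ and $A\le1/\beta\le p$. Draw $n+p$ examples. For a set
$R$ of indices, let $v_R$ be the value of $\bar v$ on the examples outside $R$. Call
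a set $J$ of $p$ indices \textit{admissible} if the examples outside it form a sample
in $\mathcal E$. By exchangeability,
\[
\E\bigl[\mathbf 1_{\mathcal E}(S)(P\chi_z(\bar v(S))^2)^p\bigr]
=\binom{n+p}{p}^{-1}\E\sum_{J\text{ admissible}}\ \prod_{j\in J}\chi_j(v_J)^2 .
\]
Fix the examples. We construct a randomized procedure, not depending on $J$, such
that every admissible $J$ satisfies
\begin{equation}\label{eq:decode}
\Pr(\text{output}=J)\ge e^{-C(1+\beta)p}\prod_{j\in J}\chi_j(v_J)^2 .
\end{equation}
These probabilities sum to at most one and $\binom{n+p}{p}\ge(n/p)^p$, so this proves
the lemma.

\paragraph{The procedure.}
A \textit{level} is one of the numbers $1,\frac12,\frac14,\dots$. The procedure keeps
a set $R$, initially empty, and a level $\tau$, initially $1$. It also keeps vectors
$\hat v_{\sigma,r}$, initially undefined, indexed by levels $\sigma$ and
$r\in\{1,2,4,\dots\}$. Put
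\[
I(v,\sigma)=\{i\notin R:\ \sigma/4<\chi_i(v)\le2\sigma\}.
\]
To \textit{sample at $(v,\sigma)$} is to add each element of $I(v,\sigma)$ to $R$
independently with probability $\sigma^2/2$. To \textit{correct $\hat v_{\sigma,r}$ at
$i$} is to add to it one of the four vectors $\pm\sigma e_i/8$, $\pm\sigma e_i'/8$,
chosen uniformly. While $|R|<p$, a fair coin selects one of two moves.

A \textit{sweep} samples at $(v_R,\tau)$ and halves $\tau$. It repeats this until $R$
has grown.

A \textit{repair} has four steps.
\begin{enumerate}
\item Draw $j\notin R$ with probability proportional to $\chi_j(v_R)^2$, and put
$a=\chi_j(v_R)$. Draw a level $\sigma$ with probability
$\frac14\min\{a/\sigma,\sigma/a\}$, and abort with the remaining probability. Let $r$
be the power of two with $r\le\max\{1,\sigma/a\}<2r$. We call $(\sigma,r)$ the
\textit{class} of the repair.
\item If $\hat v_{\sigma,r}$ is undefined, set it to $v_R$. Otherwise correct it at
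$j$. Then add $j$ to $R$.
\item As long as a fresh fair coin shows heads, correct $\hat v_{\sigma,r}$ at a
uniform element of $I(\hat v_{\sigma,r},\sigma)$, aborting if that set is empty.
\item Sample at $(\hat v_{\sigma,r},\sigma)$.
\end{enumerate}
The output is the final set $R$.

\paragraph{Permitted choices.}
Fix an admissible $J$ and put $b_i=\chi_i(v_J)\in(0,1]$. By~\eqref{eq:AM},
$\sum_{i\notin J}b_i^2\le A$. For $j\in J$ let $\sigma_j$ be the level with
$\sigma_j/2<b_j\le\sigma_j$. We specify which random choices are \textit{permitted}.
They keep $R\subseteq J$. At the start of a move, let
$\sigma_*=\max_{j\in J\setminus R}\sigma_j$.

If $\|v_R-v_J\|\le\sigma_*/8$, the move must be a sweep. It must add nothing while
$\tau>\sigma_*$. At $\tau=\sigma_*$ it must add exactly the elements of
$J\setminus R$ of that level. They lie in $I(v_R,\sigma_*)$, since
$|\chi_i(v_R)-b_i|\le\sigma_*/8$ for every $i$. This rule preserves
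$\tau\ge\sigma_*$ from move to move.

Otherwise the move must be a repair. In step 1, $j$ must maximize
$\min\{\chi_l(v_R),\sigma_l\}\,\sigma_l^2$ over $l\in J\setminus R$, with ties broken
by index, and $\sigma$ must equal $\sigma_j$. Call an index $i$ \textit{wrong} if
$|\chi_i(\hat v_{\sigma,r})-b_i|>\sigma/8$. Step 3 must continue exactly as long as
more than half of $I(\hat v_{\sigma,r},\sigma)$ is wrong, and must choose wrong
indices. Step 4 must add exactly those $i\in I(\hat v_{\sigma,r},\sigma)\cap J$ with
$b_i\le3\sigma$.

A correction in step 2 is also made at a wrong index. Indeed, $j$ has level $\sigma$
and was not added by step 4 of the previous repair of this class. So
$\chi_j(\hat v_{\sigma,r})\notin(\sigma/4,2\sigma]$, whereas
$b_j\in(\sigma/2,\sigma]$. At a wrong index $i$, some $e\in\{\pm e_i,\pm e_i'\}$ has
$\ip{e}{v_J-\hat v_{\sigma,r}}>\sigma/8$. Every correction must use such an $e$. It
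then lowers $\|\hat v_{\sigma,r}-v_J\|^2$ by at least $\sigma^2/64$.

Runs in which all choices are permitted have bounded length and output $J$. Along
such a run, multiply the conditional probabilities of making a permitted choice. By
backward induction, $\Pr(\text{output}=J)$ is at least the smallest of these products.
We bound the product for an arbitrary permitted run.

\paragraph{The number of repairs.}
Put
\[
p_\sigma=\sum_{l\in J}\min\{\sigma_l/\sigma,\sigma/\sigma_l\}^{1/2},\qquad
m_{\sigma,r}=\beta p_\sigma r^{-1/2}.
\]
Summing geometric series gives $\sum_\sigma p_\sigma\le6p$. Consider the start of a
repair of class $(\sigma,r)$. Let $l\in J\setminus R$ and $t=\sigma_l/\sigma$. The
choice of $j$ gives $\min\{\chi_l(v_R),\sigma_l\}\sigma_l^2\le\sigma^3/r$, so
\[
\min\{\chi_l(v_R),b_l\}\,b_l\le\sigma^2\min\Bigl\{\frac1{rt},\,t^2\Bigr\}
\le\sigma^2r^{-1/2}\min\{t,1/t\}^{1/2}.
\]
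For $t\le1$, the last step bounds the minimum by the geometric mean. Now
\eqref{eq:beta} and the rule for choosing a repair give
\[
\sigma^2/64\le\sigma_*^2/64<\|v_R-v_J\|^2\le\sigma^2m_{\sigma,r}.
\]
Thus every class that occurs has $m_{\sigma,r}>1/64$, and its vector starts within
squared distance $\sigma^2m_{\sigma,r}$ of $v_J$. The class has at most
$64m_{\sigma,r}$ corrections. Each of its repairs but the first contains a correction,
so it has at most $128m_{\sigma,r}$ repairs. Summing over classes, we find
\begin{equation}\label{eq:count}
\#\text{corrections}\le C\beta p,\qquad
\sum_{\text{repairs}}\bigl(1+\log r+1/\beta\bigr)\le C(1+\beta)p .
\end{equation}

\paragraph{The probability of a run.}
There are at most $p$ moves. The fair coins, the indices in step 3 and the directions
of the corrections are each permitted with probability at least $1/4$.
By~\eqref{eq:count}, together they contribute at least $e^{-C(1+\beta)p}$.

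In step 1, $\sum_{i\notin R}\chi_i(v_R)^2\le A\le1/\beta$. The permitted pair
$(j,\sigma)$ therefore has probability at least
\[
\tfrac14\beta a^2\min\{a/\sigma,\sigma/a\}\ge\frac{\beta}{32r^3}\,b_j^2 .
\]
By~\eqref{eq:count}, the factors $\beta/(32r^3)$ multiply to at least
$e^{-C(1+\beta)p}$.

Sampling at level $\sigma$ from a set $I$ adds the required set $J'$ with probability
at least
\[
(\sigma^2/2)^{|J'|}e^{-\sigma^2|I|}\ge e^{-\sigma^2|I|}\prod_{j\in J'}\frac{b_j^2}{18}.
\]
It remains to sum the exponents. Sweeps visit each level at most once, and during a
sweep every $i\in I(v_R,\tau)$ has $b_i>\tau/8$. Their total is at most
\[
\sum_\tau\tau^2\,\#\{i:b_i>\tau/8\}\le86\sum_ib_i^2\le86(A+p)\le172p .
\]
In step 4 of a repair, at least half of $I$ is not wrong, and such indices have
$\sigma/8<b_i\le3\sigma$. At most $64A/\sigma^2$ of them lie outside $J$, and the
others belong to $J'$. Hence $\sigma^2|I|\le128/\beta+2|J'|$. By~\eqref{eq:count},
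these exponents sum to at most $C(1+\beta)p$.

Each $j\in J$ enters $R$ exactly once and contributes one factor $b_j^2$. This
proves~\eqref{eq:decode}. \qed

\section{Proof of Lemma~\ref{lem:uniform}}\label{app:uniform}

We decompose the loss into level sets, in the spirit of~\cite{hr}, and describe all
the level sets with one run of perceptron updates. After rescaling by
$1+\sqrt\kappa B$, we may assume that $\|w\|\le1$, $\|\phi\|\le1$ and
$0\le g_z(w)\le1$.

Fix $n$ examples, write $\phi_i=\phi(x_i)$ and $a_i(w)=g_{z_i}(w)^{1/2}$, and let
$\varepsilon_i$ be independent signs. We claim that, with probability at least
$1-\delta/4$,
\begin{equation}\label{eq:rad}
\Bigl|\sum_i\varepsilon_ia_i(w)^2\Bigr|\le C\sqrt\Lambda\,\|a(w)\|
\qquad\text{for all }w .
\end{equation}

Let $b=\lceil\log_4(2n)\rceil$ and
$F_l(t)=\min\{t^2,4^{1-l}\}-\min\{t^2,4^{-l}\}$. For $t\in[0,1]$,
\[
t^2=\min\{t^2,4^{-b}\}+\sum_{l=1}^bF_l(t).
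\]
The first term contributes at most $2^{-b}\sum_ia_i(w)\le\|a(w)\|$
to~\eqref{eq:rad}.

Given $w$, start from $\hat w=0$ and run stages $l=1,\dots,b$. In stage $l$, while
some $i$ has $|\ip{w-\hat w}{\phi_i}|>2^{-l-2}$, add $\pm2^{-l-2}\phi_i$ to $\hat w$,
with the sign of that inner product. Each update lowers $\|w-\hat w\|^2$ by at least
$4^{-l-2}$. If $K_l$ counts all updates up to the end of stage $l$, it follows that
$\sum_l4^{-l}K_l\le22$. At the end of stage $l$ put
$I_l=\{i:a_i(\hat w)>\frac34 2^{-l}\}$. Then
\[
\{i:a_i(w)>2^{-l}\}\subseteq I_l\subseteq\{i:a_i(w)>2^{-l-1}\}.
\]
So $F_l(a_i(w))=0$ outside $I_l$, and $\sum_l4^{-l}|I_l|\le6\|a(w)\|^2$. For given
$l$ and $K_l=K$, there are at most $(2nb)^K$ possible sets $I_l$.

The function $F_l$ is $2^{2-l}$-Lipschitz with values in $[0,4^{1-l}]$. For a fixed
set $I$, the contraction principle~\cite[Theorem~4.12]{lt} and the bounded
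differences inequality show that, with probability at least $1-e^{-t}$,
\[
\sup_w\Bigl|\sum_{i\in I}\varepsilon_iF_l(a_i(w))\Bigr|
\le C\sqrt{|I|}\,\bigl(2^{-l}+4^{-l}\sqrt t\bigr).
\]
Take a union bound over $l$, $K$ and the possible sets, with
$t=(K+1)\log(4nb)+\log(4/\delta)\le C(K+1)\Lambda$. By Cauchy--Schwarz, the sum over
$l$ is at most
\[
C\Bigl(\sum_l4^{-l}|I_l|\Bigr)^{1/2}\Bigl(b+\Lambda\sum_l4^{-l}(K_l+1)\Bigr)^{1/2}
\le C\sqrt\Lambda\,\|a(w)\| .
\]
This proves~\eqref{eq:rad}.

Finally, let $P_n'$ be the average over an independent sample. Swap corresponding
examples of the two samples at random and apply~\eqref{eq:rad} to each sample. With
probability at least $1-\delta/2$, all $w$ satisfy
\[
|P_n'g-P_ng|\le C\sqrt{(P_n'g+P_ng)\Lambda/n},
\]
and hence $\sqrt{P_n'g}\le\sqrt{P_ng}+C\sqrt{\Lambda/n}$. For each fixed $w$,
Chebyshev's inequality gives $\sqrt{Pg}\le\sqrt{P_n'g}+\sqrt{2/n}$ with probability
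at least $1/2$. Therefore the probability that some $w$ has
$\sqrt{Pg}>\sqrt{P_ng}+C\sqrt{\Lambda/n}+\sqrt{2/n}$ is at most $\delta$. \qed

\end{document}
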